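\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Global Rates for the Method of Ellipcenters\\ with Plane Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent In its plane-search form, the Method of Ellipcenters (ME)
minimizes the objective over a plane determined by the gradients at two
points of one level set. For $L$-smooth, $\mu$-strongly convex
functions, Bello-Cruz proved the contraction factor
$\rho^2-\sin^2\theta_k/(4\kappa^2)$, where $\kappa=L/\mu$,
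$\rho=(\kappa-1)/(\kappa+1)$, and $\theta_k$ is the angle between the
gradients. He left open the worst-case factor $B(\kappa)$ of one step.
We lower his factor for every $\kappa>1$ and every angle. We find
$B(\kappa)$ in closed form for $\kappa\leq10$, show that this formula
fails for $\kappa\geq14$, prove $\rho^4<B(\kappa)<\rho^2$ for all
$\kappa>1$, and obtain a two-term expansion with
$1-B(\kappa)\sim(3+2\sqrt2)/\kappa$. For $\kappa\geq10$, we prove that
$k$ steps multiply the optimality gap by at most $\frac75\rho^{3k}$,
where the previous guarantee was $\rho^{2k}$. Explicit functions on
$\R^3$ show that the exponent $3$ is the best possible.
\end{abstract}

\section{Introduction}\label{sec:intro}

Behling, Corr\^ea Aquines, Ferreira Zanatta, and Guigues~\cite{ME2025}
proposed the Method of Ellipcenters (ME) and analyzed it on strongly
convex quadratics. The ray from an iterate $x^k$ in the direction
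$-\nabla f(x^k)$ meets the level set of $x^k$ at one more point $y^k$,
called the companion point. For a quadratic, the next iterate is
\begin{align}\label{eq:step}
  x^{k+1}=\operatorname*{arg\,min}_{x\in\Pi_k}f(x),\qquad
  \Pi_k=x^k+\operatorname{span}\{\nabla f(x^k),\nabla f(y^k)\}.
\end{align}
This amounts to two conjugate gradient steps, and the gap
$\Delta_k=f(x^k)-\min f$ contracts by the Chebyshev factor
$(\kappa-1)^4/(\kappa^2+6\kappa+1)^2$, with $\kappa$ the condition
number~\cite{BGO2026}.

There are two extensions to $L$-smooth, $\mu$-strongly convex
functions, for which $\kappa=L/\mu$. The one in~\cite{BCFG2026}
searches a half-line of ellipse centers and is shown there to have the
rate $1-1/\kappa^2$. The one of Bello-Cruz~\cite{BC2026}
keeps~\eqref{eq:step}, and it is the method called ME below. His global
theorem \cite[Theorem~4.2]{BC2026} states that
\begin{align}\label{eq:old}
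  \Delta_{k+1}\leq\Bigl(\rho^2-\frac{\sin^2\theta_k}{4\kappa^2}\Bigr)
  \Delta_k,\qquad \rho=\frac{\kappa-1}{\kappa+1},
\end{align}
where $\theta_k$ is the angle between the two gradients. We know of no
better global bound. Without information on the angle, \eqref{eq:old}
gives the factor $\rho^2$ of steepest descent with exact line
search~\cite{deKlerk2017}, so it shows no benefit from the second
gradient.

Let $B(\kappa)$ be the supremum of $\Delta_2/\Delta_1$ over all
dimensions, functions, and non-stationary starting points. In
\cite[Section~4.3]{BC2026}, a semidefinite upper bound
$\bar B(\kappa)$ is computed for nine values of $\kappa$. The output
suggests that $B=\bar B$, that $\rho^4<B<\rho^2$, and that the worst
case changes its nature between $\kappa=10$ and $\kappa=20$. Proofs and
a formula for $B$ are left open there.

This paper proves the following. Put
\begin{align}\label{eq:lambda}
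  \lambda=\frac{\sqrt\kappa-1+\sqrt{(\sqrt\kappa-1)^2+4\kappa^{3/2}}}
  {2\kappa}.
\end{align}
\begin{enumerate}
  \item Every step has an explicit factor strictly below the one
    in~\eqref{eq:old}, for every $\kappa>1$ and every angle
    (Theorem~\ref{thm:global} and Corollary~\ref{cor:compare}).
  \item $B(\kappa)=1-\lambda^2$ for $1<\kappa\leq10$, whereas
    $B(\kappa)>1-\lambda^2$ for $\kappa\geq14$. For all $\kappa>1$ we
    have $\rho^4<B(\kappa)=\bar B(\kappa)<\rho^2$, and as
    $\kappa\to\infty$,
    \begin{align}\label{eq:expansion}
      \sqrt{\kappa(1-B(\kappa))}
      =1+\sqrt2+\frac{3\sqrt2}{4}(2\kappa)^{-1/3}+O(\kappa^{-2/3})
    \end{align}
    (Theorems~\ref{thm:criterion} and~\ref{thm:B}).
  \item For $\kappa\geq10$, $\Delta_{k+1}\leq\frac75\rho^{3k}\Delta_1$
    (Theorem~\ref{thm:many}). For large $\kappa$ this is better than
    iterating even the exact one-step factor.
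  \item There are functions on $\R^3$ on which every step of a run has
    the ratio $1-6/\kappa+O(\kappa^{-5/4})$ (Theorem~\ref{thm:slow}).
    Thus, as $\kappa\to\infty$, an ME iteration is worth one and a half
    exact line search iterations in the worst long run.
\end{enumerate}
For $\kappa>10$ we obtain an exact criterion for $B(\kappa)$ in
$\R^2$, but no closed form.

\paragraph{Relation to earlier work.}
Our upper bounds are weighted sums of interpolation inequalities, as in
performance estimation~\cite{Drori2014,Taylor2017}. The search enters
through its orthogonality conditions, as in~\cite{deKlerk2017,BC2026}.
Quadratic Lyapunov functions were used for line and subspace searches
in~\cite{Taylor2018}. Slow trajectories generated by a scaled orthogonal
map appear in~\cite{deKlerk2017,KDG2026,PS2026}. The closest one to ours
is due to Kuruzov, Dorofeev, and
Gasnikov~\cite[Lemma~4.5]{KDG2026}. They obtain the ratio
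$(1-3/\kappa)^2$ from three orthogonal gradients, for the search over
the gradient and the previous step. That search has no companion point,
whose level-set condition requires a different construction here.

Section~\ref{sec:prelim} recalls two standard tools, and
Section~\ref{sec:method} reduces an ME step to a problem in its search
plane. Sections~\ref{sec:global} and~\ref{sec:many} treat one step and
many steps. Section~\ref{sec:numerical} tabulates the bounds, and
Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $\mathcal F_{\mu,L}$, with $0<\mu<L$, be the class of $\mu$-strongly
convex functions on a Euclidean space whose gradient is $L$-Lipschitz.
We write $x^*$ for the minimizer of $f\in\mathcal F_{\mu,L}$ and
$f^*=f(x^*)$. Dividing $f$ by $L$ does not change the iterates, so we
assume $L=1$ and $\mu=1/\kappa$. Set
\[
  \sigma=\sqrt\kappa,\qquad m=\frac1{\kappa-1},\qquad
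  r=\frac{\sigma-1}{\sigma+1}.
\]
These numbers satisfy
\begin{align}\label{eq:ident}
  1+m=\kappa m,\qquad r=m(\sigma-1)^2,\qquad
  (1-r)^2=4mr,\qquad 1-r^2=4m\sigma r.
\end{align}
To a point $x$ we attach the point $\tilde x=x-\nabla f(x)$ and the
quadratic
\begin{align}\label{eq:Phi}
  \Phi_x(z)=f(x)-\tfrac12\nm{\nabla f(x)}^2
  +\ip{\nabla f(x)}{z-\tilde x}+\tfrac m2\nm{z-\tilde x}^2.
\end{align}

\begin{proposition}[Interpolation inequality]\label{prop:interp}
If $f\in\mathcal F_{\mu,1}$, then
$\Phi_y(\tilde x)\leq\Phi_x(\tilde x)$ for all $x,y$. In particular,
$\Phi_y(x^*)\leq f^*$ and $\nm{\nabla f(y)}^2\geq2\mu(f(y)-f^*)$.
\end{proposition}

\begin{proof}
The inequality of \cite[Theorem~4]{Taylor2017} can be written as
\[
  f(x)\geq f(y)+\ip{\nabla f(y)}{x-y}
  +\tfrac12\nm{\nabla f(x)-\nabla f(y)}^2
  +\tfrac m2\nm{\tilde x-\tilde y}^2,
\]
which rearranges to the first claim. For the others, take $x=x^*$ and
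note that $\min\Phi_y=f(y)-\frac\kappa2\nm{\nabla f(y)}^2$.
\end{proof}

\begin{proposition}[Moreau envelope]\label{prop:moreau}
Let $\Phi:\R^n\to\R$ be $m$-strongly convex and let
$f(x)=\min_z\{\Phi(z)+\frac12\nm{x-z}^2\}$. Then
$f\in\mathcal F_{\mu,1}$ and $f^*=\min\Phi$. If $g\in\partial\Phi(z)$,
then $\nabla f(z+g)=g$ and $f(z+g)=\Phi(z)+\frac12\nm g^2$.
\end{proposition}

\begin{proof}
The conjugate of $f$ is the conjugate of $\Phi$ plus
$\frac12\nm\cdot^2$. By the duality between strong convexity and
smoothness \cite[Proposition~12.60]{RW1998}, it is $1$-strongly convex
and $(1+1/m)$-smooth, and hence $f\in\mathcal F_{\mu,1}$. If
$g\in\partial\Phi(z)$, then $z$ is the minimizer in the definition of
$f(z+g)$. This gives the value and the gradient.
\end{proof}

\section{The method}\label{sec:method}

\subsection{The companion triple}

Consider one step from a non-stationary point $x$, and let
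$v=\nabla f(x)$. There is exactly one $t>0$ such that $y=x-tv$
satisfies $f(y)=f(x)$ \cite[Lemma~3.1]{BC2026}. Let $w=\nabla f(y)$,
let $x^+$ be the next iterate, and let $g=\nabla f(x^+)$. The
optimality of $x^+$ in~\eqref{eq:step} gives
\begin{align}\label{eq:orth}
  \ip gv=\ip gw=\ip g{x-x^+}=0.
\end{align}
We write $\Delta=f(x)-f^*$ and $\Delta^+=f(x^+)-f^*$.

For any triple $(v,w,t)$ with $v\neq0$ and $t>0$, define
\[
  p=\frac{v+w}2,\qquad d=\frac{v-w}2,\qquad u=\frac{(t-1)v+w}2,
  \qquad\text{so that}\quad u+d=\frac t2\,v.
\]
Call the triple \emph{admissible} if
\begin{align}\label{eq:adm}
  \nm w^2-\nm v^2\geq4\ip wu+4m\nm u^2,\qquad
  \nm v^2-\nm w^2\geq-4\ip vu+4m\nm u^2,
\end{align}
or, equivalently, if
\begin{align}\label{eq:adm2}
  \lvert\ip p{u+d}\rvert\leq\ip u{d-mu}.
\end{align}
In an ME step we have $\tilde x-\tilde y=2u$, and \eqref{eq:adm} says
that $\Phi_y(\tilde x)\leq\Phi_x(\tilde x)$ and
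$\Phi_x(\tilde y)\leq\Phi_y(\tilde y)$. The triple of an ME step is
therefore admissible.

Put $e=v/\nm v$ and decompose every vector as $z=z_1e+z_\perp$ with
$z_\perp\perp e$. Then
\begin{align}\label{eq:perp}
  p_\perp=u_\perp=-d_\perp=\tfrac12w_\perp.
\end{align}
A linear combination of inner products of $p,d,u$ splits accordingly
into a \emph{parallel part} and a \emph{perpendicular part}.

\begin{lemma}[Admissible triples]\label{lem:triple}
Every admissible triple satisfies
\[
  t\geq2,\qquad -\ip vw\geq\frac{\nm v^2+\nm w^2}{2(t-1)},\qquad
  d_1>0,\qquad\lvert p_1\rvert\leq r\,d_1.
\]
\end{lemma}

\begin{proof}
Scale so that $\nm v=1$. Since $\nm{w-2u}^2=(t-1)^2$, the first
inequality in~\eqref{eq:adm} is equivalent to each of
\begin{align}\label{eq:first}
  4(1+m)\nm u^2\leq t(t-2),\qquad
  -2(t-1)w_1\geq\nm w^2+1+\mu t(t-2).
\end{align}
This proves the first two claims. The last right-hand side equals
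$(\nm w^2+1-\mu)+\mu(t-1)^2$. The arithmetic--geometric mean inequality
then gives $w_1^2\geq\mu(w_1^2+1-\mu)$, so $-w_1\geq1/\sigma$.
Minimizing over $u$ in the second inequality of~\eqref{eq:adm} gives
$\nm w^2\leq1+1/m=\kappa$, so $-w_1\leq\sigma$. Finally,
$d_1=(1-w_1)/2$ and $p_1=(1+w_1)/2$.
\end{proof}

\subsection{Reduction to the search plane}

Fix parameters $0<s<1<T$ and a triple. For vectors $c,z$, set $a=c+u$,
$b=c-u$, and
\begin{align*}
  N_v&=\nm v^2+m\nm a^2,& K_v&=2\ip v{z-a}+m\nm{z-a}^2-\nm v^2,\\
  N_w&=\nm w^2+m\nm b^2,& K_w&=2\ip w{z-b}+m\nm{z-b}^2-\nm w^2.
\end{align*}
With $N=\max\{N_v,N_w\}$ and $K=\max\{K_v,K_w\}$, define
\[
  J(c,z)=(T-s)N+(1-s)K+sm\nm z^2,\qquad
  \Lambda=\min_{c,z}J(c,z).
\]
The function $J$ is strongly convex, and it does not increase when $c$
and $z$ are projected onto $\operatorname{span}\{v,w\}$. Its minimum is
thus attained in this span. We record that
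\begin{align}\label{eq:diff}
  N_v-N_w=4\ip pd+4m\ip cu,\qquad
  K_v-K_w=4\ip{d-mu}{z-c}-4\ip p{u+d}.
\end{align}

\begin{lemma}[One-step inequality]\label{lem:master}
Every ME step satisfies
\[
  2(T-1)\Delta-2T\Delta^+\geq\Lambda+(1+m)(T-\kappa s^2)\nm g^2.
\]
\end{lemma}

\begin{proof}
Translate so that $x^+=0$ and $f(x^+)=0$. Let $D=f(x)=f(y)$ and
$c=(\tilde x+\tilde y)/2$, so that $a=\tilde x$ and $b=\tilde y$. Write
$x^*=z+z'$, with $z\in\operatorname{span}\{v,w,x\}$ and $z'$ orthogonal
to this span. By~\eqref{eq:orth}, $g$ is also orthogonal to it.
Proposition~\ref{prop:interp} gives
\begin{align}
  2D&\geq N+(1+m)\nm g^2,\label{eq:i}\\
  2f^*&\geq2D+K+m\nm{z'}^2,\label{eq:ii}\\
  2f^*&\geq(1+m)\bigl(\nm g^2+2\ip g{z'}\bigr)+m\nm z^2+m\nm{z'}^2.
  \label{eq:iii}
\end{align}
Here \eqref{eq:i} comes from $\Phi_{x^+}(a)\leq\Phi_x(a)$ and
$\Phi_{x^+}(b)\leq\Phi_y(b)$. The right-hand sides of \eqref{eq:ii} and
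\eqref{eq:iii} are the values of $2\max\{\Phi_x,\Phi_y\}$ and
$2\Phi_{x^+}$ at $x^*$. Adding with weights $T-s$, $1-s$, and $s$ yields
\begin{align}\label{eq:sum}
  2(T-1)D+2f^*\geq J(c,z)+(1+m)(T-\kappa s^2)\nm g^2
  +m\nm{z'+\kappa sg}^2.
\end{align}
The left-hand side equals $2(T-1)\Delta-2T\Delta^+$.
\end{proof}

When $T=\kappa s^2$, this inequality has a converse.

\begin{lemma}[Realization]\label{lem:real}
Let $T=\kappa s^2$ and let $(v,w,t)$ be admissible with $\Lambda\leq0$.
In dimension $1+\dim\operatorname{span}\{v,w\}$ there are
$f\in\mathcal F_{\mu,1}$ and an ME step with this triple such that
$2(T-1)\Delta-2T\Delta^+\leq\Lambda$.
\end{lemma}

\begin{proof}
Let $V=\operatorname{span}\{v,w\}$ and let $(c,z)\in V\times V$ minimize
$J$. Call $a$ active if $N_v=N$, and $b$ active if $N_w=N$. A common
translation of $c$ and $z$ leaves $K$ unchanged. Optimality with respect
to these translations gives
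\begin{align}\label{eq:balance}
  (T-s)\bar a+sz=0
\end{align}
for some convex combination $\bar a$ of the active points. Since
$(1-s)(N+K)\leq J(c,z)\leq0$, we can choose $g\perp V$ with
\[
  2\kappa s(1+m)\nm g^2=m\nm z^2-N-K.
\]
Define $D$ by equality in~\eqref{eq:i}. Prescribe the gradients $v,w,g$
and the values $D,D,0$ at the points $x=a+v$, $y=b+w$, and $x^+=0$. Form
the quadratics~\eqref{eq:Phi} from these data. Let $\Phi$ be their
maximum, and let $f$ be the Moreau envelope of $\Phi$.

By \eqref{eq:adm} and \eqref{eq:i}, $\Phi(a)=\Phi_x(a)$ and
$\Phi(b)=\Phi_y(b)$. The set $Z=\{\Phi=\Phi_{x^+}\}$ is convex, because
the three quadratics differ by affine functions. It contains the active
points by the choice of $D$. For $z'=-\kappa sg$, the choice of $\nm g$
makes the right-hand sides of \eqref{eq:ii} and \eqref{eq:iii} equal, so
$Z$ also contains $z^\circ=z-\kappa sg$. By~\eqref{eq:balance} it then
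contains
\[
  \Bigl(1-\frac sT\Bigr)\bar a+\frac sT\,z^\circ=-g.
\]
Consequently $v\in\partial\Phi(a)$, $w\in\partial\Phi(b)$, and
$g\in\partial\Phi(-g)$. By Proposition~\ref{prop:moreau}, $f$ has the
prescribed values and gradients. Since $y=x-tv$, $x\in V$, and
$g\perp V$, the ME step from $x$ leads to $x^+=0$.

If $x^*$ and $f^*$ are replaced by $z^\circ$ and $\Phi(z^\circ)$, then
\eqref{eq:i}--\eqref{eq:sum} are equalities. Hence
$2(T-1)D+2\Phi(z^\circ)=\Lambda$, and the claim follows from
$f^*\leq\Phi(z^\circ)$.
\end{proof}

The bound $\bar B(\kappa)$ of~\cite{BC2026} is the supremum of
$\Delta^+/\Delta$ over a relaxed set of data at the points $x$,
$y=x-tv$, $x^+$, and $x^*$, with $2\leq t\leq2\kappa$. The constraints
are the interpolation inequalities, $f(x)=f(y)$, and~\eqref{eq:orth}.

\begin{theorem}[Exact criterion]\label{thm:criterion}
Let $1<T<\kappa$ and $s=\sqrt{T/\kappa}$. Then $B(\kappa)\leq1-1/T$ if
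and only if $\Lambda\geq0$ for every admissible triple in $\R^2$.
Moreover, $B(\kappa)=\bar B(\kappa)$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:master} and~\ref{lem:real} give the equivalence.
Admissibility and Lemma~\ref{lem:master} were derived from the
constraints of the relaxation alone. Hence $B\leq1-1/T$ implies
$\bar B\leq1-1/T$. Since $B\leq\rho^2<1-1/\kappa$ by~\eqref{eq:old}, we
may let $1-1/T$ decrease to $B$, which gives $\bar B\leq B$. The reverse
inequality holds because every ME step is feasible for the relaxation.
\end{proof}

\section{Global convergence}\label{sec:global}

\subsection{A quadratic lower bound}

\begin{lemma}\label{lem:Q}
Let $A=m(T-s)/(1-s)$ and $S=s(T-s)/(T-s^2)$. For every $\xi\in[-1,1]$
we have $m\Lambda/(1-s)\geq Q_\xi$, where
\begin{align*}
  Q_\xi={}&A\bigl[\nm p^2+\nm d^2+2\xi\ip pd+m(1-\xi^2)\nm u^2\bigr]
  +S\nm{p+m\xi u}^2\\
  &-(1+m)\nm p^2-m\nm d^2-2m\ip du+m^2\nm u^2.
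\end{align*}
The form $Q_\xi$ is nondecreasing in $A$ and in $S$. If $T=\kappa s^2$,
then $S=(1+m)s-m$ and $A=sS/(1-s)$.
\end{lemma}

\begin{proof}
Average the entries of $N$ with weights $(1\pm\xi)/2$, and those of $K$
with equal weights:
\begin{align*}
  N&\geq\nm p^2+\nm d^2+2\xi\ip pd+m(1-\xi^2)\nm u^2+m\nm{c+\xi u}^2,\\
  K&\geq m\nm{z-c+p/m}^2-\kappa\nm p^2-\nm d^2-2\ip du+m\nm u^2.
\end{align*}
The vectors $c+\xi u$, $z-c+p/m$, and $-z$ add up to $\xi u+p/m$. By the
Cauchy--Schwarz inequality, the minimum over $c,z$ of
\[
  (T-s)\nm{c+\xi u}^2+(1-s)\nm{z-c+p/m}^2+s\nm z^2
\]
is $(\frac1{T-s}+\frac1{1-s}+\frac1s)^{-1}\nm{\xi u+p/m}^2
=(1-s)S\nm{\xi u+p/m}^2$. This proves the bound. The coefficients $A$
and $S$ multiply nonnegative terms, and the last two formulas follow by
substitution.
\end{proof}

The weight $\xi$ may depend on the triple. The sharp bounds below use
this freedom.

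\subsection{The global rate}

The number $\lambda$ in~\eqref{eq:lambda} is the only positive root of
$\psi(\ell)=\kappa\ell^2-(\sigma-1)\ell-\sigma$. Let
$\lambda_0=2\sigma/(\kappa+1)$, so that $\rho^2=1-\lambda_0^2$. Then
\begin{align}\label{eq:psi}
  \psi(\lambda_0)=-\frac{\sigma(\sigma-1)^3(\sigma+1)}{(\kappa+1)^2},
  \qquad\psi(1)=(\sigma-1)^2,
  \qquad\text{so}\quad\frac1\sigma<\lambda_0<\lambda<1.
\end{align}
Define
\[
  \delta=(\sigma-1)(1-\lambda),\qquad
  \eta=1-\delta-\frac{\sigma-\lambda}{2(\sigma+1)}.
\]

\begin{theorem}[Global linear rate]\label{thm:global}
Let $f\in\mathcal F_{\mu,L}$ and let $x^k\neq x^*$ be an iterate of ME.
\begin{enumerate}
  \item If $1<\kappa\leq10$, then $\eta>0$ and
    \[
      \Delta_{k+1}\leq
      \Bigl(1-\lambda^2-\frac{\eta\sin^2\theta_k}{4\kappa}\Bigr)\Delta_k.
    \]
  \item If $\kappa\geq10$, then
    \[
      \Delta_{k+1}\leq
      \Bigl(1-\frac{(3+2\sqrt2)\,\kappa}{(\kappa+2)^2}\Bigr)\Delta_k.
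    \]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item 1.} Take $T=1/\lambda^2$ and $s=1/(\sigma\lambda)$. The
equation $\psi(\lambda)=0$ reads
$\sigma\lambda(\sigma\lambda-1)=\sigma-\lambda$. It gives
$S=m\sigma(\sigma\lambda-1)$ and $A=m\sigma$, and so
\[
  \frac{Q_\xi}m=(\sigma-1)\Bigl\lVert d-\frac u{\sigma-1}\Bigr\rVert^2
  -\kappa(1-\lambda)\nm p^2
  +2\sigma\xi\ip p{d+m(\sigma\lambda-1)u}
  -\kappa m^2(\sigma-\lambda)\xi^2\nm u^2.
\]
Rescale $(v,w)$ so that $u+d=\sigma e$. By~\eqref{eq:perp}, there are a
vector $h$ and a scalar $\zeta$ with
\[
  u=(\sigma-1)(e+h),\qquad d=e-(\sigma-1)h,\qquad
  p=(\sigma-1)(\zeta e+h_\perp).
\]
In these variables, \eqref{eq:adm2} becomes
\begin{align}\label{eq:admh}
  (\sigma+1)\lvert\zeta\rvert\leq1-(\sigma-1)h_1-\sigma\nm h^2,
\end{align}
and
\begin{align}\label{eq:Qh}
  \frac{\sigma+1}\kappa Q_\xi
  ={}&\nm h^2-\delta\bigl(\zeta^2+\nm{h_\perp}^2\bigr)
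  -\frac{\xi^2}{(\sigma+1)^2}\,\frac{\sigma-\lambda}{\sigma-1}\nm{e+h}^2
  \notag\\
  &+\frac{2\xi}{\sigma+1}\Bigl[(1+\lambda)\zeta
  -(\sigma-\lambda)\bigl(\zeta h_1+\nm{h_\perp}^2\bigr)\Bigr].
\end{align}
These formulas hold for every $\kappa>1$.

Now let $\sigma\leq\sqrt{10}$ and choose $\xi=(\sigma+1)\zeta/4$. The
right-hand side of~\eqref{eq:admh} is at most
$(\sigma+1)^2/(4\sigma)<2$, so $\lvert\xi\rvert<1$. Inequality
\eqref{eq:admh} also gives $\nm{e+h}^2\leq(1+1/\sigma)(1+h_1)$, and
\eqref{eq:psi} gives $(\sigma-\lambda)/(\sigma-1)\leq1+1/\sigma$.
Therefore
\begin{align}\label{eq:three}
  \frac{\sigma+1}\kappa Q_\xi-\eta\nm{h_\perp}^2
  \geq h_1^2+(c_0-c_1h_1)\zeta^2
  +\frac{\sigma-\lambda}2\Bigl(\frac1{\sigma+1}-\zeta\Bigr)\nm{h_\perp}^2,
\end{align}
where
\[
  j=\frac{(1+1/\sigma)^2}{16},\qquad
  c_0=\frac{1+\lambda}2-\delta-j,\qquad
  c_1=\frac{\sigma-\lambda}2+j.
\]

The quantity $\psi(0.68)=0.4624\sigma^2-1.68\sigma+0.68$ is convex in
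$\sigma$ and negative at $\sigma=1$ and $\sigma=\sqrt{10}$. Hence
$\lambda>0.68$. It follows that $\eta>1-0.692-0.299>0$ and that
$c_1\leq\sigma/2\leq0.38(\sigma+1)$. Also
$c_0\geq0.84-0.32(\sigma-1)-j\geq0.039$, since the middle expression is
concave in $\sigma$ and the bound holds at both endpoints.

We claim that the right-hand side of~\eqref{eq:three} is nonnegative. If
$\lvert\zeta\rvert\leq1/(\sigma+1)$, it is at least
$h_1^2-0.38\lvert h_1\zeta\rvert+0.039\zeta^2\geq0$. Otherwise
\eqref{eq:admh} forces $h_1\leq0$ and
$\sigma\nm{h_\perp}^2\leq(\sigma-1)\lvert h_1\rvert$. Since
$\zeta-\frac1{\sigma+1}\leq\frac{\sigma+1}4\zeta^2$, the last term
of~\eqref{eq:three} is then at least
\[
  -c_1\frac{\kappa-1}{4\sigma}\lvert h_1\rvert\zeta^2
  \geq-c_1\lvert h_1\rvert\zeta^2.
\]
This is offset by the term $-c_1h_1\zeta^2$, and the claim follows.

As $w_\perp=2(\sigma-1)h_\perp$, we have proved
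\[
  \Lambda\geq\frac{(1-s)\kappa\eta}{4(\sigma-1)}\nm{w_\perp}^2,
\]
an inequality that is unaffected by the rescaling.
Proposition~\ref{prop:interp} gives
$\nm{w_\perp}^2\geq2\Delta_k\sin^2\theta_k/\kappa$. Insert these bounds
in Lemma~\ref{lem:master}, divide by $2T$, and use
$\lambda^2(1-s)=(\sigma-\lambda)/\kappa\geq(\sigma-1)/\kappa$.

\smallskip
\emph{Item 2.} Let $s_0=\sqrt2-1$ and
$a_0=(1-s_0)/2=s_0^2/(1-s_0)$. Take $s=s_0(1+2/\kappa)$ and
$T=\kappa s^2>1$. Since $3s_0-1=s_0(1-s_0)$,
\[
  S=s_0\bigl(1+(1-s_0)m\bigr)\geq s_0,\qquad
  A=a_0\frac{(1+3m)(1+(1-s_0)m)}{1-s_0m}\geq a_0(1+4m)\geq a_0+\tfrac76m.
\]
With $P=a_0+\frac{13}6m$, this gives
\[
  Q_0\geq a_0\bigl(\nm d^2-\nm p^2\bigr)-2m\ip du+mP\nm u^2.
\]
The perpendicular part of the right-hand side is nonnegative
by~\eqref{eq:perp}. In the parallel part, minimize over $u_1$ and use
Lemma~\ref{lem:triple} and~\eqref{eq:ident}. This gives the lower bound
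$md_1^2(4a_0\sigma r-1/P)$. Now $P\geq2\sqrt{13a_0m/6}\geq1.59\sqrt m$.
Also $\sigma r\sqrt m=\sigma\sqrt r/(\sigma+1)$ increases with $\sigma$
and exceeds $0.547$ at $\sigma=\sqrt{10}$. Thus
$4a_0\sigma rP\geq1.17\cdot0.547\cdot1.59>1$. Hence $\Lambda\geq0$, and
Lemma~\ref{lem:master} gives the factor $1-1/T$, which is the stated one.
\end{proof}

\begin{corollary}\label{cor:compare}
For every $\kappa>1$ and every $\theta_k$, the factor in
Theorem~\ref{thm:global} is strictly smaller than the factor
in~\eqref{eq:old}.
\end{corollary}

\begin{proof}
For $\kappa\leq4$, the bound $\lambda>1/\sigma$ gives
$1-\eta\leq(\sigma-1)(\sigma-\frac12)/\sigma\leq1-1/\kappa$. So
$\eta\geq1/\kappa$, while $1-\lambda^2<\rho^2$ by~\eqref{eq:psi}.
For $4\leq\kappa\leq10$, \eqref{eq:psi} gives
$\kappa(\lambda^2-\lambda_0^2)>-\psi(\lambda_0)
>\kappa/(\kappa+1)^2>1/(4\kappa)$.
For $\kappa\geq10$,
\[
  \frac{(3+2\sqrt2)\kappa}{(\kappa+2)^2}
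  \geq\frac{4.8\,\kappa}{(\kappa+1)^2}>1-\rho^2+\frac1{4\kappa^2}.
  \qedhere
\]
\end{proof}

\subsection{The worst-case factor of one step}

\begin{lemma}[Gradients of equal length]\label{lem:Theta}
Let $2<t<2\kappa$, $1<T<\kappa$, and $s=\sqrt{T/\kappa}$. Put
\[
  \Theta(t)=\frac{(\kappa+t-1)(t-2)(2\kappa-t)}{(t-1)(4\kappa+t(t-2))}.
\]
If $T-1<(1-s)^2\Theta(t)$, then $B(\kappa)>1-1/T$.
\end{lemma}

\begin{proof}
Choose unit vectors $v,w\in\R^2$ with
\[
  \nm p^2=\frac{(t-2)(2\kappa-t)}{4\kappa(t-1)}\in(0,1).
\]
Then \eqref{eq:first} holds with equality. Hence
$m\nm u^2=t(t-2)/(4\kappa)$ and
$\ip u{d-mu}=\ip p{u+d}=\frac t2\nm p^2$, so the triple is admissible.
Take $c=0$ and $z=-(1-s)p/m$. Since $\ip pd=0$, \eqref{eq:diff} gives
$N=1+m\nm u^2$ and $K_w-K_v=2st\nm p^2$. Therefore
\[
  K=2\ip pz+m\nm z^2-(1-s)t\nm p^2-N,
\]
and
\[
  J(0,z)=(T-1)N-(1-s)^2(\kappa+t-1)\nm p^2
  =N\bigl[T-1-(1-s)^2\Theta(t)\bigr]<0.
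\]
Theorem~\ref{thm:criterion} applies.
\end{proof}

\begin{theorem}[Worst-case factor]\label{thm:B}
Let $\kappa>1$.
\begin{enumerate}
  \item $B(\kappa)\geq1-\lambda^2$. For $\kappa\leq10$ equality holds,
    and the supremum is attained on $\R^2$ by a step with parallel
    gradients and $t=2/\sqrt{\mu L}$.
  \item $B(\kappa)>1-\lambda^2$ whenever $\delta>1$, and in particular
    for $\kappa\geq14$.
  \item $\rho^4<B(\kappa)<\rho^2$.
  \item The expansion~\eqref{eq:expansion} holds as $\kappa\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item 1.} Take $T=1/\lambda^2$ and $s=1/(\sigma\lambda)$. The
identity $A=m\sigma$ says that $T-s=\sigma(1-s)$. The triple
$(e,-e,2\sigma)$ corresponds to $h=0$ and $\zeta=0$, so it is admissible
by~\eqref{eq:admh}. At $c=z=0$ we find $N=1+r$ and $K=1+r-2\sigma$,
whence $J=(1-s)(\sigma N+K)=0$. Lemma~\ref{lem:real} gives a step on
$\R^2$ with ratio at least $1-\lambda^2$. For $\kappa\leq10$,
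Theorem~\ref{thm:global} gives the reverse inequality.

\smallskip
\emph{Item 2.} Keep $T$ and $s$, and consider the triple
$(e,-e+2p,2\sigma)$ with a small nonzero $p\perp e$. It has $\zeta=0$
and $h=p/(\sigma-1)$, so it is admissible. Let $\bar J$ be the quadratic
obtained from $J$ by replacing each maximum with the mean of its two
entries. By the proof of Lemma~\ref{lem:Q}, its minimum is
$(1-s)Q_0/m$, attained when $c$ and $z$ are fixed multiples of $p$.
By~\eqref{eq:Qh}, this minimum is a positive constant times
$(1-\delta)\nm p^2$.

At the minimizer, both differences in~\eqref{eq:diff} are $O(\nm p^2)$.
Since $u_1=\sigma-1$ and $(d-mu)_1=\sigma/(\sigma+1)$, we can make both
vanish by moving $c$ and $z$ along $e$ by $O(\nm p^2)$. At the new point
$J=\bar J$, and $\bar J$ has grown by only $O(\nm p^4)$. Thus
$\Lambda<0$ if $\delta>1$ and $p$ is small, and
Theorem~\ref{thm:criterion} applies.

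For $\sigma>2$, the condition $\delta>1$ is equivalent to
$\psi(\frac{\sigma-2}{\sigma-1})>0$, that is, to
$(\sigma-1)(1-(\sigma-1)^{-2})^2>2$. The left-hand side increases with
$\sigma$ and exceeds $2.05$ at $\sigma=\sqrt{14}$.

\smallskip
\emph{Item 3.} The upper bound follows from Theorem~\ref{thm:global} and
Corollary~\ref{cor:compare} with $\sin\theta_k=0$. For the lower bound,
note that $1-1/T>\rho^4$ if and only if
\begin{align}\label{eq:rho4}
  T-1>\frac{(\kappa-1)^4}{8\kappa(\kappa^2+1)}.
\end{align}
Let $\kappa\leq12$ and take the parameters of item~1. Since
$\lambda>\lambda_0$,
\[
  T-1=(\sigma-1)(1-s)>\frac{(\kappa-1)^2}{2\kappa(\sigma+1)}.
\]
This implies~\eqref{eq:rho4}, because
$(\sigma+1)(\kappa-1)^2/(\kappa^2+1)$ is increasing and is less than $4$
at $\kappa=12$.

Let $\kappa\geq12$ and take $T=(\kappa+5)/8$ and $s=\sqrt{T/\kappa}$.
Then \eqref{eq:rho4} reduces to $\kappa^3-5\kappa^2+\kappa-1>0$, which
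holds. Also $s^2\leq17/96$, so $3(1-s)^2>1$, and
\[
  \Theta(5)=\frac{3(\kappa+4)(2\kappa-5)}{4(4\kappa+15)}
  \geq\frac{3(\kappa-3)}8=3(T-1).
\]
Lemma~\ref{lem:Theta} gives $B>1-1/T>\rho^4$.

\smallskip
\emph{Item 4.} Put $\varepsilon=(2\kappa)^{-1/3}$. Then
$\Theta(1/\varepsilon)=\frac\kappa2(1-\frac32\varepsilon
+O(\varepsilon^2))$. Choose $s\in(0,1)$ with
$\kappa s^2=(1-s)^2\Theta(1/\varepsilon)$. For large $\kappa$,
Lemma~\ref{lem:Theta} yields
\[
  \sqrt{\kappa(1-B)}<\frac1s
  =1+\sqrt2\,\bigl(1+\tfrac34\varepsilon+O(\varepsilon^2)\bigr).
\]

For the reverse inequality, let $1/s=1+\sqrt2(1+\alpha)$ with
$0\leq\alpha\leq\varepsilon$, and let $T=\kappa s^2$. The constants
below do not depend on $\alpha$ or on the triple. We have
$2\varepsilon^3\leq m=O(\varepsilon^3)$, $A=s^2/(1-s)+O(m)$, and
$(1+m-S)/A=2+4\alpha+O(\varepsilon^2)$.

Take an admissible triple with $\nm v=1$, and set
$X=\nm p^2+\nm d^2=(1+\nm w^2)/2$. Then $2\ip pd=1-X$.
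Lemma~\ref{lem:triple} gives $X-2\nm p^2\geq X/(t-1)$, and in particular
$\nm p^2\leq X/2$. Young's inequality gives
\[
  2m\nm u\sqrt X\leq\varepsilon m\nm u^2+mX/\varepsilon,\qquad
  4\nm u^2\geq(1-\varepsilon)(t-1)^2-2X/\varepsilon.
\]
The first of these bounds controls the terms of $Q_\xi$ that contain
$\ip pu$ or $\ip du$. With $\xi=2\varepsilon\operatorname{sign}(1-X)$ we
obtain, for an absolute constant $C_0$ and all large $\kappa$,
\[
  \frac{Q_\xi}A\geq\frac X{t-1}
  +(1-C_0\varepsilon)\frac{\varepsilon^3(t-1)^2}2
  +2\varepsilon\lvert1-X\rvert-(2\alpha+C_0\varepsilon^2)X.
\]
By the arithmetic--geometric mean inequality, the first two terms add up
to at least $\frac32\varepsilon(1-C_0\varepsilon)X^{2/3}$. Since
$X^{2/3}\geq X-\lvert1-X\rvert$, it follows that
\[
  Q_\xi/A\geq\bigl(\tfrac32\varepsilon-2\alpha
  -\tfrac52C_0\varepsilon^2\bigr)X.
\]
For $\alpha=\frac34\varepsilon-\frac54C_0\varepsilon^2$ the right-hand
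side vanishes. Theorem~\ref{thm:criterion} then gives
$\sqrt{\kappa(1-B)}\geq1/s$.
\end{proof}

Item~2 explains the change of regime seen in~\cite{BC2026}. Once
$\delta>1$, the extremal parallel configuration is unstable: a slight
tilt of the companion gradient produces a slower step.

\section{Convergence over many steps}\label{sec:many}

Since $3+2\sqrt2<6$, the expansion~\eqref{eq:expansion} shows that
$B(\kappa)>\rho^3$ for large $\kappa$. The rate $\rho^3$ therefore
cannot come from a one-step bound on the gap. We obtain it by adding a
multiple of the squared gradient norm to the gap.

\begin{theorem}[Rate over a run]\label{thm:many}
Let $f\in\mathcal F_{\mu,L}$ with $\kappa\geq10$, and set
\[
  \Psi(x)=f(x)-f^*+\frac{\nm{\nabla f(x)}^2}{6(L-\mu)},\qquad
  q=\Bigl(\frac{2\kappa-3}{2\kappa+3}\Bigr)^2.
\]
The iterates of ME satisfy $\Psi(x^{k+1})\leq q\,\Psi(x^k)$, and
\[
  \Delta_{k+1}\leq\tfrac75\,q^k\Delta_1\leq\tfrac75\,\rho^{3k}\Delta_1.
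\]
\end{theorem}

\begin{proof}
With $L=1$ we have $\Psi=f-f^*+\frac{1+m}6\nm{\nabla f}^2$ and
$m\leq\frac19$. Take $s=\frac13+\frac1{2\kappa}$ and
$T=\frac32\kappa s^2$, so that $q=1-1/T$ and $T-\kappa s^2=T/3$.
Lemmas~\ref{lem:master} and~\ref{lem:Q} give
\[
  2(T-1)\Psi(x)-2T\Psi(x^+)\geq\frac{1-s}m\bigl(Q_\xi+C\nm v^2\bigr),
  \qquad C=\frac{m(1+m)(T-1)}{3(1-s)}.
\]
In terms of $m$, the coefficients are
\begin{gather*}
  A=\frac{(2+5m)(2+m)}{4(4+m)}\geq A':=\frac14+\frac{2m}3,\qquad
  S=\frac{2+m}{2(3+m)}\geq\frac13,\\
  C=\frac{(1+m)(2-m)^2}{12(4+m)}\geq C':=\frac1{12}-\frac m{36}.
\end{gather*}
The last inequality is equivalent to $1-8m+3m^2\geq0$. Since $v=p+d$,
the quantity $(Q_\xi+C\nm v^2)/m$ is at least
\begin{align}\label{eq:form}
  P\nm u^2-2\ip u{d-\tfrac\xi3p}+\frac{\nm d^2-\nm p^2}{3m}
  -\frac{13}{36}\bigl(\nm d^2+\nm p^2\bigr)+\chi\ip pd,
\end{align}
where $P=A'(1-\xi^2)+m+m\xi^2/3$ and $\chi=2(A'\xi+C')/m$.

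By Lemma~\ref{lem:triple}, $\nu=p_1/d_1$ lies in $[-r,r]$. We choose
$\xi$ according to $\nu$:
\begin{align*}
  \nu\geq-\tfrac1{10}:&\qquad \xi=3m-\tfrac13,
    &P&\geq\tfrac29+\tfrac95m, &\chi&=1+4m;\\
  \nu<-\tfrac1{10}:&\qquad \xi=-\tfrac12,
    &P&=\tfrac3{16}+\tfrac{19}{12}m, &\chi&=-\tfrac1{12m}-\tfrac{13}{18}.
\end{align*}
The first bound on $P$ uses $1-\xi^2\geq\frac89+m$.

By~\eqref{eq:perp}, the perpendicular part of~\eqref{eq:form} is
$(P+2+\frac23\xi-\frac{13}{18}-\chi)\nm{p_\perp}^2$. In the first case
the coefficient equals $P+\frac1{18}-2m>0$. In the second case it is
positive because $\chi<0$.

After minimization over $u_1$, the parallel part is $d_1^2\varphi(\nu)$,
where
\[
  \varphi(\nu)=\frac{1-\nu^2}{3m}-\frac{13}{36}(1+\nu^2)+\chi\nu
  -\frac{(1-\xi\nu/3)^2}P.
\]
This function is concave. It is enough to check that it is nonnegative
at the endpoints of the two intervals. We use~\eqref{eq:ident} at
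$\nu=\pm r$.

\smallskip
\emph{First case, $\nu=-\frac1{10}$.} Here $P\geq3.8m$ and
$0<1-\xi\nu/3\leq1$. Since $1/m\geq9$,
\[
  \varphi\geq9(0.33-0.264)-0.365-0.145>0.
\]

\emph{First case, $\nu=r$.} We have
$\chi r-\frac{13}{36}(1+r^2)=\frac{23}{36}(1+r^2)-r\geq0.24$ and
$1\leq1-\xi r/3\leq\frac{10}9-m$. Hence
\[
  P\varphi\geq\bigl(\tfrac29+\tfrac95m\bigr)
  \bigl(\tfrac43\sigma r+0.24\bigr)-\bigl(\tfrac{10}9-m\bigr)^2
  \geq G(\sigma)-1.19,
\]
where
\[
  G(\sigma)=\frac{8\sigma(\sigma-1)}{27(\sigma+1)}
  +\frac{12\sigma}{5(\sigma+1)^2}+\frac5{2(\sigma^2-1)}.
\]
Each term of $G$ is convex on $[3,\infty)$. Moreover $G(3)>1.206$,
$G'(3)>-0.051$, and $G'(13/4)>0$. The minimum of $G$ on $[3,\infty)$ is
thus attained in $[3,13/4]$ and exceeds $1.206-0.051/4>1.19$.

\smallskip
\emph{Second case, $\nu=-\frac1{10}$.} Here $P\geq3.27m$, so
\[
  \varphi\geq\frac1m\Bigl(0.33+\frac1{120}-\frac{(59/60)^2}{3.27}\Bigr)
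  -\frac{13}{36}\cdot0.81\geq9\cdot0.042-0.293>0.
\]

\emph{Second case, $\nu=-r$.} Here $r\geq0.519$ and
$P\geq\sqrt{19m}/4\geq1.089/\sigma$, so
\[
  \varphi=\frac43\sigma r+\frac{(\sigma-1)^2}{12}-\frac{13}{36}(1-r)^2
  -\frac{(1-r/6)^2}P
  \geq\frac{(\sigma-1)^2}{12}-0.075\sigma-0.084.
\]
The last expression is positive at $\sigma=3$ and increases from there.

\smallskip
This proves $\Psi(x^+)\leq q\Psi(x)$. Smoothness gives
$\nm{\nabla f(x^1)}^2\leq2\Delta_1$, so
$\Psi(x^1)\leq\frac{37}{27}\Delta_1\leq\frac75\Delta_1$. Finally, the
convexity of $\operatorname{artanh}$ on $[0,1)$ yields
\[
  \log q=-4\operatorname{artanh}\frac3{2\kappa}
  \leq-6\operatorname{artanh}\frac1\kappa=3\log\rho.\qedhere
\]
\end{proof}

\begin{theorem}[A slow trajectory]\label{thm:slow}
For every $\kappa\geq82$ there are $f\in\mathcal F_{\mu,L}$ on $\R^3$
and a starting point for which $\Delta_{k+1}/\Delta_k$ does not depend
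on $k$ and equals $1-6/\kappa+O(\kappa^{-5/4})$.
\end{theorem}

\begin{proof}
Let $\varepsilon=m^{1/4}\leq\frac13$, and let $R$ exchange the first two
coordinates. Set
\[
  v=(1,0,0),\quad w=(-\varepsilon,0,1-\varepsilon),\quad
  t=1+\frac1\varepsilon,\quad
  \omega=\Bigl(1,1,\frac{1+\varepsilon}{1-\varepsilon}\Bigr),\quad
  \gamma=\frac{1-\varepsilon}{m\nm\omega^2}.
\]
Put $U=v/\varepsilon+w$, $a=\gamma\omega$, $b=a-U$, $\bar v=v-ma$, and
$\bar w=w-mb$. Define also
\[
  \alpha=\varepsilon\gamma,\qquad X=m\gamma t,\qquad
  Y=1-\nm w^2-m\nm U^2,\qquad\beta=\alpha+2X+Y.
\]
We have $Ra=a$, $\ip v\omega=\ip w\omega=1$, $m\ip aU=X$, and
$U_1=1/\varepsilon-\varepsilon$. Direct expansion gives
\begin{align*}
  \ip{\bar v}a=\ip{R\bar v}a&=\alpha,&
  \ip{\bar w}a=\ip{R\bar w}a&=\alpha+X,\\
  \ip{\bar v}b&=\alpha+X-U_1,&
  \ip{R\bar v}b&=\alpha+X,\\
  \ip{\bar w}b&=\beta,&
  \ip{R\bar w}b&=\beta-U_1(\varepsilon-mU_1)\leq\beta.
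\end{align*}
Since $\nm U^2\leq\varepsilon^{-2}$, we get
$Y\geq2\varepsilon-3\varepsilon^2\geq\varepsilon$. Since
$m\gamma\leq\frac13$, we get
$X^2\leq\frac13(1+\varepsilon)^2\gamma\varepsilon^2\leq\alpha Y$.
Therefore $(\alpha+X)^2\leq\alpha\beta$. Define
\[
  H(z)=\max\Bigl\{0,\frac{\ip{\bar v}z}{\sqrt\alpha},
  \frac{\ip{R\bar v}z}{\sqrt\alpha},\frac{\ip{\bar w}z}{\sqrt\beta},
  \frac{\ip{R\bar w}z}{\sqrt\beta}\Bigr\},\qquad
  \Phi(z)=\frac m2\nm z^2+\frac12H(z)^2.
\]
The relations above show that $H(a)=\sqrt\alpha$, attained by the entry
with $\bar v$, and that $H(b)=\sqrt\beta$, attained by the entry with
$\bar w$. Hence $v\in\partial\Phi(a)$ and $w\in\partial\Phi(b)$.

Let $f$ be the Moreau envelope of $\Phi$. It belongs to
$\mathcal F_{\mu,1}$, is invariant under $R$, and is positively
homogeneous of degree two, with $f^*=0$. Its gradients at $x=a+v$ and at
$y=b+w=x-tv$ are $v$ and $w$. By Euler's identity,
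\[
  2f(x)=\ip vx=\gamma+1=\ip wy=2f(y).
\]
So $y$ is the companion point of $x$, and the search plane consists of
the points with second coordinate $\gamma$. The point
$\frac\gamma{\gamma+1}Rx$ lies in this plane, and its gradient
$\frac\gamma{\gamma+1}(0,1,0)$ is normal to the plane. It is therefore
the next iterate. By symmetry and homogeneity, the run from $x^1=x$
satisfies $x^{k+1}=\frac\gamma{\gamma+1}Rx^k$ for all $k$. Thus
$\Delta_{k+1}/\Delta_k=(\gamma/(\gamma+1))^2$, and
$\gamma=\frac\kappa3(1+O(\kappa^{-1/4}))$.
\end{proof}

\begin{corollary}\label{cor:long}
Let $B_\infty(\kappa)$ be the supremum of $\limsup_k\Delta_k^{1/k}$ over
all runs of ME on $\mathcal F_{\mu,L}$, with $\Delta_k=0$ after
termination. Then
\[
  B_\infty(\kappa)=1-\frac6\kappa+O(\kappa^{-5/4}).
\]
In particular, if $c>3$ and $\kappa$ is large enough, no bound
$\Delta_{k+1}\leq C\rho^{ck}\Delta_1$ holds on $\mathcal F_{\mu,L}$,
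even with $C$ depending on $\kappa$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:many} and~\ref{thm:slow} with
$\rho^c=1-2c/\kappa+O(\kappa^{-2})$.
\end{proof}

When $f$ is twice differentiable at $x^*$, the asymptotic factor is at
most $1-16/\kappa+O(\kappa^{-2})$ by \cite[Theorem~5.1]{BC2026}.
Theorem~\ref{thm:slow} shows that this hypothesis cannot be dropped.

\section{Numerical values}\label{sec:numerical}

Table~\ref{tab:values} compares our formulas with the semidefinite
computation of~\cite{BC2026}, which none of our proofs uses. For
$\kappa\leq10$ the closed form reproduces every reported digit. At
$\kappa=1000$, the expansion~\eqref{eq:expansion} without its remainder
gives $0.9938$, which also agrees. The ratio $(1-B)/(1-\rho^2)$ was
observed in~\cite{BC2026} to lie between $1.5$ and $1.6$ for the tested
values $20\leq\kappa\leq1000$. Its limit is the smaller number
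$(3+2\sqrt2)/4\approx1.457$, approached at the slow rate
$\kappa^{-1/3}$.

\begin{table}[ht]
\centering
\begin{tabular}{rcccc}
\toprule
$\kappa$ & $\rho^2$ & Theorem~\ref{thm:global}
  & $\bar B(\kappa)$ from~\cite{BC2026}
  & $q$ of Theorem~\ref{thm:many}\\
\midrule
$2$    & $0.1111$ & $0.0960$ & $0.0960$ & --\\
$5$    & $0.4444$ & $0.3541$ & $0.3541$ & --\\
$10$   & $0.6694$ & $0.5366$ & $0.5366$ & $0.5463$\\
$20$   & $0.8186$ & $0.7592$ & $0.7230$ & $0.7404$\\
$100$  & $0.9608$ & $0.9440$ & $0.9375$ & $0.9418$\\
$1000$ & $0.9960$ & $0.9942$ & $0.9938$ & $0.9940$\\
\bottomrule
\end{tabular}
\caption{Contraction factors, with the angle terms omitted.}
\label{tab:values}
\end{table}

\section{Concluding remarks}\label{sec:conclusion}

In the worst case, one ME step is better than one exact line search step
and worse than two, at every condition number. On ill-conditioned
problems, a single step always removes a fraction of about
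$(3+2\sqrt2)/\kappa$ of the gap, and a long run removes at least about
$6/\kappa$ per step. Both constants are sharp, and the corresponding
constant for steepest descent is $4$.

Three questions remain. The formula $B(\kappa)=1-\lambda^2$ stops being
valid somewhere between $\kappa=10$ and $\kappa=14$, and we have not
located the transition. Beyond it, we do not know whether the criterion
of Theorem~\ref{thm:criterion} can be solved in closed form. Finally,
$B_\infty(\kappa)$ is determined here only to first order in $1/\kappa$.

\begin{thebibliography}{99}

\bibitem{ME2025}
R.~Behling, R.~Corr\^ea Aquines, E.~Ferreira Zanatta, and V.~Guigues.
Introducing the method of ellipcenters, a new first order technique for
unconstrained optimization. arXiv:2509.15471, 2025.

\bibitem{BCFG2026}
R.~Behling, R.~Correa, E.~Ferreira, and V.~Guigues.
The Method of Ellipcenters for strongly convex minimization.
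arXiv:2605.12820, 2026.

\bibitem{BGO2026}
R.~Behling, V.~Guigues, and H.~Oviedo.
The method of ellipcenters with momentum and relaxation for convex
quadratic minimization. arXiv:2608.29454, 2026.

\bibitem{BC2026}
Y.~Bello-Cruz.
The Method of Ellipcenters for strongly convex functions.
arXiv:2604.21132, 2026 (the version replacing v1--v3).

\bibitem{deKlerk2017}
E.~de~Klerk, F.~Glineur, and A.~B. Taylor.
On the worst-case complexity of the gradient method with exact line
search for smooth strongly convex functions.
\emph{Optim. Lett.}, 11:1185--1199, 2017.

\bibitem{Drori2014}
Y.~Drori and M.~Teboulle.
Performance of first-order methods for smooth convex minimization: a
novel approach. \emph{Math. Program.}, 145:451--482, 2014.

\bibitem{KDG2026}
I.~Kuruzov, I.~Dorofeev, and A.~Gasnikov.
Forgetting matters: when subspace optimization accelerates without the
strong convexity parameter. arXiv:2611.00727, 2026.

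\bibitem{PS2026}
S.~Pokutta and B.~Stellato.
The exact worst-case asymptotic rate of Nesterov acceleration for
strongly convex optimization. arXiv:2610.15125, 2026.

\bibitem{RW1998}
R.~T. Rockafellar and R.~J.-B. Wets.
\emph{Variational Analysis}. Springer, 1998.

\bibitem{Taylor2017}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur.
Smooth strongly convex interpolation and exact worst-case performance of
first-order methods. \emph{Math. Program.}, 161:307--345, 2017.

\bibitem{Taylor2018}
A.~Taylor, B.~Van~Scoy, and L.~Lessard.
Lyapunov functions for first-order methods: tight automated convergence
guarantees. arXiv:1803.06073, 2018.

\end{thebibliography}

\end{document}
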